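\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{{\mathcal A}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\kd}{\kappa^{\mathrm{disj}}}
\newcommand{\prob}[1]{\textsc{#1}}

\title{Hardness of Online Sleeping Combinatorial Optimization,\\ Instance by Instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every online sleeping combinatorial optimization problem with
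exponentially many actions is at least as hard as PAC learning DNF expressions,
under non-uniform reductions. Kale, Lee and P\'al proved this for instances with a
special product structure and conjectured it for almost all natural problems. We
also prove a converse: if the offline problem is easy, the sleeping problem is
\emph{equivalent} to online agnostic learning of disjunctions. For the six problems
of Kale et al.\ we bound the complexity of individual instances from both sides.
For example, on \emph{any} acyclic graph with $N$ paths, \prob{Online Sabotaged
Shortest Path} is as hard as learning disjunctions of $\Omega(\log N)$ variables.
Up to factors polynomial in the size of the graph, its cost is then at least
$2^{(\log N)^{1-\epsilon}}$ under a subexponential assumption on learning parity
with noise, and is $N^{\Theta(1)}$ under an exponential one.
\end{abstract}

\section{Introduction}

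In online combinatorial optimization a learner picks, round after round, an action
from a family $\D$ of subsets of a $d$-element ground set, and pays the total loss
of the elements it used. In the \emph{sleeping} version some elements are withdrawn
before each round, and the learner is compared with each action on the rounds in
which that action was available. Keeping one weight per action gives low regret
\citep{FSSW97}, but takes time proportional to $|\D|$. \citet{KWA15} asked whether
this enumeration can be avoided when the actions are the paths of a graph.

\citet{KLP16} gave a negative answer for worst-case graphs. Their main theorem
reduces online agnostic learning of disjunctions, and hence PAC learning of DNF
expressions, to any instance with two properties that they call heaviness and
richness. They built one family of such instances for each of six problems. The
theorem does not cover other instances, and they closed by conjecturing that almost
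any natural problem with exponentially many actions is hard.

We replace the two properties by one parameter, the \emph{sleeping dimension} $v$,
which is defined for every decision set. Our main theorem
(Theorem~\ref{thm:main}) reduces learning disjunctions of $\Omega(v)$ variables to
any instance of dimension $v$. Since $v\ge\log|\D|/\log(d+1)$, the conjecture
follows for all problems, natural or not (Corollary~\ref{cor:conj}). A reduction in
the opposite direction (Theorem~\ref{thm:converse}) shows that learning
disjunctions is the only obstacle when the offline problem is easy.

For the six problems we remove the loss of $\log(d+1)$. Each instance has an
explicit size $N$, listed in Figure~\ref{fig:summary}, such that $\log N=O(v+1)$
and some learner has time and regret polynomial in $N$
(Section~\ref{sec:specific}). All of these statements are unconditional. Combined
with hardness of learning parity with noise (LPN), they give the lower bounds in
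the figure, which hold even against i.i.d.\ adversaries. Under the strongest
assumption, enumerating all paths is optimal up to a polynomial on every acyclic
graph.

\begin{figure}[ht]
\centering
\begin{tabular}{l||l}
{\bf Problem} & {\bf Size $N$ of an instance}\\ \hline\hline
Shortest path (acyclic graphs) & number of source--sink paths\\
Minimum spanning tree & maximum number of forests avoiding one spanning tree\\
$k$-Subsets & $\sum_{j\le k}\binom{d-k}{j}$\\
Bipartite matching, $k$-truncated permutations & number of maximal matchings\\
Minimum cut & $2^{d-\lambda}$, where $\lambda$ is the size of a smallest cut\\ \hline
\end{tabular}

\medskip
\begin{tabular}{l||l}
{\bf Assumption} & {\bf Cost of every instance}\\ \hline\hline
None & at most $N^{O(1)}$\\
(A) LPN is $2^{m^\beta}$-hard, $\beta>1/2$ & at least $2^{\Omega((\log\log N)^{\beta/(1-\beta)})}$\\
(B) LPN with $m^2$ samples is $2^{\omega(m/\log m)}$-hard & at least $2^{(\log N)^{1-\epsilon}}$, for every $\epsilon>0$\\
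(C) LPN with $O(m)$ samples is exponentially hard & at least $N^{\Omega(1)}$\\ \hline
\end{tabular}
\caption{\label{fig:summary}\small Our bounds for specific problems, up to
$\poly(d)$ factors. Cost $K$ means time $K\cdot\poly(T)$ and regret $KT^{1-\delta}$
over $T$ rounds. The LPN dimension is $m$. Section~\ref{sec:disj} states the
assumptions precisely.}
\end{figure}

\subsection{Related Work}

\paragraph{Online Sleeping Optimization.}
\citet{KS14} first connected sleeping experts with agnostic learning of
disjunctions, for regret against the best ranking of actions. \citet{EWLK20} give
efficient algorithms for an approximate form of that regret. For per-action regret,
the closest work is \citet{KLP16}. We keep their way of splitting a disjunction
into $n+1$ disjoint cases. What is new is that the required actions are found
inside an arbitrary decision set.

\citet{NRRX23} obtain low regret on polynomially many subsequences in online
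combinatorial optimization, by best-responding to unbiased predictions of the
losses. \citet{FP26} reduce online multicalibration to online learning by solving
an expected variational inequality in each round. Our converse applies these two
ideas to the exponentially many subsequences defined by availability.

\paragraph{Hardness of Learning.}
Learning DNF expressions is now known to be hard under assumptions on random
$k$-SAT \citep{DSS16}, local pseudorandom generators \citep{DV21}, and
subexponential learning with errors \citep{Vardi26}. Through the theorem of Kale et
al., these results give superpolynomial lower bounds on its special instances.
Corollary~\ref{cor:conj} extends them, under the non-uniform forms of the
assumptions, to all problems with exponentially many actions.

Figure~\ref{fig:summary} needs much larger lower bounds for disjunctions. We get
them by combining three known devices: the sample amplification of \citet{Lyu05},
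tables of partial inner products as used by \citet{Vardi26}, and the correlation
between parities and conjunctions \citep{KKMS08,FK15}. Disjunctions can be
agnostically PAC learned to constant excess error in time
$2^{\widetilde O(n^{1/3})}$ \citep{DKR25,CPS25}. There is no conflict, because our
lower bounds use far smaller excess error.

\section{Preliminaries}
\label{sec:prelim}

An \emph{instance} consists of a ground set $U$ of size $d\ge2$ and a nonempty
decision set $\D\subseteq2^U$. A \emph{problem} is a family of instances. In round
$t$ the learner sees a set $S_t\subseteq U$ of sleeping elements, picks $V_t$ from
the set $\A_t=\{V\in\D:V\cap S_t=\emptyset\}$ of awake actions, and then sees
$\ell_t\in[-1,1]^U$. Rounds with $\A_t=\emptyset$ are skipped. Writing
$\ell_t(V)=\sum_{e\in V}\ell_t(e)$, the per-action regret is
\[
\Regret_T(V)=\sum_{t\le T:\,V\in\A_t}\bigl(\ell_t(V_t)-\ell_t(V)\bigr).
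\]

We measure time and regret together. Fix an integer $a\ge2$. A learner has
\emph{cost $K$} if, for every horizon $T$ given in advance, its total running time
is at most $KT^a$, and $\E\,\Regret_T(V)\le KT^{1-1/a}$ for every $V$ and every
fixed input sequence. Let $\kappa_a(\D)$ be the infimum of the achievable costs
$K\ge1$. To make this meaningful for a single instance, the learner may be any
randomized Boolean circuit, one for each $T$, and running time means size. Numbers
are kept to $\poly(d)+O(\log T)$ bits, and we ignore the negligible rounding
errors.

A problem is \emph{tractable} if $\kappa_a(\D)\le\poly(d)$ on all its instances for
some $a$. An efficient no-regret algorithm in the sense of \citet{KLP16} makes a
problem tractable. Our hardness assumptions concern circuits, while the algorithms
of Section~\ref{sec:specific} are uniform.

We write $\log$ for $\log_2$ and use three standard facts.
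\begin{enumerate}
\item (Sauer's lemma; \citealp{Sauer72}.) A subset of $\{0,1\}^n$ that shatters no
$h+1$ coordinates has at most $\sum_{i\le h}\binom ni\le(n+1)^h$ members.
\item (Specialists; \citealp{FSSW97,BM07}.) Given a list of $\D$, regret
$\poly(d)\sqrt T$ is achievable in time $\poly(d,|\D|,T)$.
\item (Gradient ascent; \citealp{Zink03}.) Let $C\ni0$ be closed and convex, let
$z^1=0$, and let $z^{j+1}$ be the projection of $z^j+h^j/\sqrt T$ onto $C$. If all
$\|h^j\|_2\le L$, then
\begin{equation}\label{eq:ogd}
\sum_{j=1}^T\langle z-z^j,h^j\rangle\le L^2\sqrt T
\qquad\text{for all $z\in C$ with }\|z\|_2\le L.
\end{equation}
\end{enumerate}

\section{Online Agnostic Learning of Disjunctions}
\label{sec:disj}

In this problem the learner sees $\x_t\in\{0,1\}^n$, predicts a bit
$\widehat y_t$, and is then told a label $y_t$. Its regret against a disjunction
$\phi$ of literals on distinct variables is
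$\sum_t(\ind[\widehat y_t\ne y_t]-\ind[\phi(\x_t)\ne y_t])$. Define $\kd_a(n)$ in
the same way as $\kappa_a(\D)$. It is nondecreasing in $n$. If
$\kd_a(n)\le\poly(n)$, then online-to-batch conversion and the reduction of
\citet{KKM12} give polynomial-size circuits that PAC learn DNF expressions; see
\citet[Section~3]{KLP16}.

Quantitative bounds come from LPN. Let $\LPN(m,q)$ be the task of distinguishing
$(M,Ms+\xi)$ from $(M,b)$. Here $M\in\F_2^{q\times m}$, $s\in\F_2^m$ and
$b\in\F_2^q$ are uniform, and the bits of $\xi$ are independent with mean $1/4$.
The task is \emph{$L$-hard} if no circuit of size at most $L$ has advantage at
least $1/L$. We consider three alternative assumptions, each for all large $m$.
\begin{itemize}
\item[(A)] For some $\beta\in(1/2,1)$, $\LPN(m,\lfloor2^{m^\beta}\rfloor)$ is
$2^{m^\beta}$-hard.
\item[(B)] $\LPN(m,m^2)$ is $2^{\omega(m/\log m)}$-hard.
\item[(C)] For every $c$ there is an integer $g\ge9$ such that $\LPN(m,2^gm)$ is
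$2^{cm/g}$-hard.
\end{itemize}
Assumption (A) and a variant of (B) are used by \citet{YZWGL19}. The best attacks
we know take time $2^{O(m/\log m)}$ with unlimited samples \citep{BKW03} and
$2^{O(m/\log\log m)}$ with $m^2$ samples \citep{Lyu05}. With $2^gm$ samples the
latter method has an exponent of order $m/\log g$, well above $m/g$. Assumption (C)
calls for the most caution, since $2^{o(m)}$-time algorithms have recently been
reported for sparse LPN and for sparse codes \citep{LDPC27}. We know of no
extension of those algorithms to the dense matrices used here.

\begin{lemma}\label{lem:lpn}
There is an absolute constant $c_0$ with the following property. Let $a,k\ge2$ and
$g\ge9$ be integers, let $m=kg$ and $q=2^gm$, and suppose $q\le2^k$. If $\LPN(m,q)$
is $2^{c_0a^2k}$-hard, then $\kd_a(q)\ge2^k$.
\end{lemma}

\begin{proof}
We turn a learner of cost $2^k$ into a distinguisher. On input $(M,b)$, generate an
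example as follows. Let $r\in\F_2^q$ be the sum of $w=6k$ independent uniformly
chosen unit vectors. Put $\alpha=M^\top r$ and $y=r\cdot b$. Split $\alpha$ into
blocks $\alpha_1,\dots,\alpha_k\in\F_2^g$, and let $\x$ consist of the $k2^g\le q$
bits
\[
x(j,u)=\alpha_j\cdot u\qquad(1\le j\le k,\ u\in\F_2^g),
\]
padded with zeros. The distinguisher runs the learner on $T=2^{9ak}$ independent
examples, and accepts if the prediction in a uniformly random round is correct. Its
coins can be fixed by averaging, so it has size
$2^kT^a+T\poly(q)=2^{O(a^2k)}$.

Two independent copies $r,r'$ are equal only if their $2w$ indices can be matched
in equal pairs. There are at most $(2w)^w$ pairings and $w\le m$, so
\begin{equation}\label{eq:collision}
\Pr[r=r']\le(2w/q)^w\le2^{-(g-1)w}\le2^{-3m}.
\end{equation}
We now treat the two input distributions.
\begin{enumerate}
\item Suppose $(M,b)$ is uniform. By \eqref{eq:collision}, the collision probability
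of $(\alpha,y)$ given $(M,b)$ has mean at most $2^{-3m}+2^{-m-1}$. By
Cauchy--Schwarz, the mean statistical distance of $(\alpha,y)$ from uniform is at
most $\frac12\sqrt{2^{m+1}2^{-3m}}\le2^{-m}$. Given $(M,b)$, each example is
independent of the earlier ones. So the distinguisher accepts with probability at
most $\frac12+2^{-m}$.

\item Suppose $b=Ms+\xi$. Let $s_1,\dots,s_k$ be the blocks of $s$, and let
$\phi=\bigvee_jx(j,s_j)$. For $J\subseteq\{1,\dots,k\}$, let $s_J$ be $s$ with the
blocks outside $J$ set to zero. Then
$\ind[\phi(\x)=0]=2^{-k}\sum_J(-1)^{r\cdot Ms_J}$. Writing $|z|$ for the fraction
of ones in $z$, we have $\E_r(-1)^{r\cdot z}=(1-2|z|)^w\ge0$, since $w$ is even.
Keeping only the term with $s_J=s$ gives
\[
\E_r\bigl[(-1)^y\,\ind[\phi(\x)=0]\bigr]
=2^{-k}\sum_J\E_r(-1)^{r\cdot(Ms+Ms_J+\xi)}\ge2^{-k}(1-2|\xi|)^w.
\]
By Jensen's inequality the right side has mean at least $2^{-k-w}=2^{-7k}$. If $s$
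and $r$ are nonzero, then $y$ is uniform over the choice of $M$. Hence
$\E(-1)^y\le\Pr[s=0]+\Pr[r=0]\le2^{1-m}$, using \eqref{eq:collision}. Therefore
\[
\Pr[\phi(\x)=y]=\tfrac12+\E\bigl[(-1)^y\,\ind[\phi(\x)=0]\bigr]-\tfrac12\E(-1)^y
\ge\tfrac12+2^{-7k}-2^{-m}.
\]
The acceptance probability is smaller than this by at most the regret per round,
which is at most $2^kT^{-1/a}=2^{-8k}$.
\end{enumerate}
As $m\ge9k$, the advantage is at least $2^{-7k}-2^{-8k}-2^{1-9k}\ge2^{-8k}$. For
large $c_0$ this contradicts the assumed hardness.
\end{proof}

\begin{corollary}\label{cor:disj}
Let $f(n)=(\log(n+1))^{\beta/(1-\beta)}$ under {\rm(A)}, let $f(n)=n^{1-\epsilon}$
with any fixed $\epsilon\in(0,1/2)$ under {\rm(B)}, and let $f(n)=n$ under
{\rm(C)}. Then $\log\kd_a(n)=\Omega(f(n))$ for every fixed $a$.
\end{corollary}

\begin{proof}
We choose $k$ and $g$ in Lemma~\ref{lem:lpn}. Under (A), take
$g=\lfloor\frac12\log n\rfloor$ and $k=\lfloor\gamma g^{\beta/(1-\beta)}\rfloor$,
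with $\gamma>0$ so small that $c_0a^2k\le(kg)^\beta$. Under (B), take
$g=\lfloor\frac\epsilon2\log n\rfloor$ and $k=\lceil n^{1-\epsilon}\rceil$, so that
$q\le m^2$ and $k=O(m/\log m)$. Under (C), take the $g$ given for $c=c_0a^2$, and
$k=\lfloor n/(g2^g)\rfloor$. In each case $q\le\min(n,2^k)$ for large $n$, and $q$
is at most the number of samples in the assumption.
\end{proof}

\section{General Hardness Result}
\label{sec:general}

The following parameter counts the groups of elements that actions can use or avoid
independently of each other.

\begin{definition}
A \textbf{test} is a subset of $U$. The \textbf{pattern} of an action $V$ on tests
$Q_1,\dots,Q_n$ is the vector $(\ind[V\cap Q_i\ne\emptyset])_{i\le n}$. The
\textbf{sleeping dimension} $v=v(\D)$ is the largest $n$ for which there are $n$
tests on which the actions of $\D$ have all $2^n$ patterns.
\end{definition}

Equivalently, $v$ is the VC dimension of the availability functions
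$c_V(S)=\ind[V\cap S=\emptyset]$. Sauer's lemma, applied to singleton tests, gives
\begin{equation}\label{eq:sauer}
2^v\le|\D|\le(d+1)^v.
\end{equation}

The reduction represents each literal by a test, and puts the test to sleep when
the literal is false. All loss is placed on a single \emph{pivot} element, whose
presence in an action is read as a prediction. The other elements of an action are
free, so no condition on the sizes of actions is needed.

\begin{algorithm}[ht]
\caption{\textsc{Learning disjunctions with a sleeping learner}\label{alg:disj}}
\begin{algorithmic}[1]
\REQUIRE A learner for $\D$, tests $Q_{i,b}$ for $1\le i\le n$ and $b\in\{0,1\}$,
and a pivot $e_0\in U$.
\FOR{$t=1,\dots,T$}
\STATE On input $\x_t$, give the learner $S_t=\bigcup_iQ_{i,1-x_t(i)}$, and let
$V_t$ be its action.
\STATE Predict $\widehat y_t=\ind[e_0\in V_t]$ and observe $y_t$.
\STATE Give the learner the losses $\ell_t(e_0)=1-2y_t$ and $\ell_t(e)=0$ for
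$e\ne e_0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\D$ be any decision set with sleeping dimension $v>1+8\ln d$, and let
$n\le(v-1)/8$. For suitable tests and pivot, Algorithm~\ref{alg:disj} turns any
learner for $\D$ with expected regret at most $R$ into a learner for disjunctions
of $n$ variables with expected regret at most $(n+1)R$. In particular,
$\kd_a(n)\le\poly(d)\,\kappa_a(\D)$.
\end{theorem}

\begin{proof}
We first find the pivot. Take tests $Q_1,\dots,Q_v$ on which all patterns occur.
For each $\sigma\in\{0,1\}^{v-1}$, choose an action with pattern $(\sigma,1)$ and
an element of that action in $Q_v$. Some element $e_0$ is chosen for a set $\Sigma$
of at least $2^{v-1}/d$ vectors $\sigma$. By Hoeffding's inequality,
\[
\sum_{i<(v-1)/4}\binom{v-1}{i}\le2^{v-1}e^{-(v-1)/8}<2^{v-1}/d.
\]
So by Sauer's lemma $\Sigma$ shatters at least $(v-1)/4\ge2n$ coordinates. Rename
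$2n$ of the corresponding tests as $Q_{i,b}$. Every pattern on these tests is
attained by an action containing $e_0$. It is also attained by an action that
avoids $Q_v$, and hence $e_0$. Thus for every set $P$ of pairs $(i,b)$ and every
bit $c$, there is an action $V(P,c)$ that meets exactly the tests indexed by $P$
and contains $e_0$ exactly when $c=1$.

The action $V(P,c)$ is awake in round $t$ exactly when $x_t(i)=b$ for all
$(i,b)\in P$. Taking $P=\emptyset$ shows that no round is skipped. Moreover, any
action $V$ with $c=\ind[e_0\in V]$ satisfies
\begin{equation}\label{eq:loss}
\ell_t(V)=c\,(1-2y_t)=\ind[c\ne y_t]-y_t.
\end{equation}

Let $\phi$ be the disjunction of the conditions $x(i_j)=b_j$ for $j=1,\dots,h$,
where $h\le n$. As in \citet{KLP16}, we split according to the first condition that
holds. Put $P_j=\{(i_l,1-b_l):l<j\}$, and define
\[
V^j=V\bigl(P_j\cup\{(i_j,b_j)\},1\bigr)\quad(j\le h),\qquad V^{h+1}=V(P_{h+1},0).
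\]
In each round exactly one of these actions is awake, and it contains $e_0$ exactly
when $\phi(\x_t)=1$. By \eqref{eq:loss},
\[
\sum_{t=1}^T\bigl(\ind[\widehat y_t\ne y_t]-\ind[\phi(\x_t)\ne y_t]\bigr)
=\sum_{j=1}^{h+1}\Regret_T(V^j).
\]
Taking expectations gives the regret bound. With the tests and the pivot
hard-wired, the extra work is $\poly(d)$ per round.
\end{proof}

The reduction is uniform whenever the tests and the pivot can be computed
efficiently. A hard instance of \citet{KLP16} with parameter $2n$ provides them
explicitly: in their labeling, take the tests $\{(i,1)\}$ and the pivot $1$. This
recovers their theorem without using heaviness. Their conjecture also follows.

\begin{corollary}\label{cor:conj}
Suppose a problem has, for every $n$, an instance with $d\le\poly(n)$ and
$|\D|\ge2^n$. If the problem is tractable, then $\kd_a(n)\le\poly(n)$ for some $a$,
and DNF expressions are PAC learnable by polynomial-size circuits.
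\end{corollary}

\begin{proof}
Take the instance for $n^2$. By \eqref{eq:sauer} it has $v\ge n^2/\log(d+1)$, which
exceeds $1+8n+8\ln d$ for large $n$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:lower}
Assume {\rm(A)}, {\rm(B)} or {\rm(C)}, and let $f$ be as in
Corollary~\ref{cor:disj}. For every $a$ there is $\gamma>0$ such that every
decision set satisfies $\kappa_a(\D)\ge2^{\gamma f(v)}/\poly(d)$.
\end{corollary}

\begin{proof}
If $v=O(\log d)$ the bound is trivial, since $f(v)=O(v)$. Otherwise combine
Theorem~\ref{thm:main} with Corollary~\ref{cor:disj}.
\end{proof}

Algorithm~\ref{alg:disj} maps i.i.d.\ examples to i.i.d.\ pairs $(S_t,\ell_t)$. The
examples in Lemma~\ref{lem:lpn} are i.i.d.\ given $(M,b)$. So
Corollary~\ref{cor:lower} holds even if low regret is required only against
i.i.d.\ adversaries.

\subsection{Lower Bounds on the Sleeping Dimension}

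Inequality \eqref{eq:sauer} gives no hardness when $|\D|\le d^{\log d}$. To reach
such instances we need tests with many elements. A \emph{trace} on $X\subseteq U$
is a set $V\cap X$ with $V\in\D$. For a family $\mathcal W$ of sets, let
$Z(\mathcal W)=\sum_{W\in\mathcal W}11^{-|W|}$. The next lemma shows that many
small traces force a large dimension, with no dependence on $d$.

\begin{lemma}\label{lem:traces}
For every $X\subseteq U$, the family $\mathcal W$ of traces on $X$ satisfies
$Z(\mathcal W)\le2^{16v+1}$.
\end{lemma}

\begin{proof}
Let $N_k$ be the number of traces of size $k$. Since $2e/11<1/2$, it suffices to
show that $N_k\le2^{16v}(2e)^k$. This is clear for $k=0$. For $k\ge1$, split $X$ at
random into classes $X_1,\dots,X_k$. A trace of size $k$ has one element in each
class with probability $k!/k^k\ge e^{-k}$. So for some split these traces form a
set $G\subseteq X_1\times\dots\times X_k$ with $|G|\ge e^{-k}N_k$. We show that
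$|G|\le4^{8v}2^k$.

For a set $H$ of tuples, let $H_x$ be the set of continuations of the first symbol
$x$. Say that $H$ \emph{supports} a vector $(b_1,\dots,b_k)$ of positive integers
if $H_x$ supports $(b_2,\dots,b_k)$ for at least $b_1$ symbols $x$. A set of
$0$-tuples supports the empty vector if it is nonempty.

\emph{Step 1: $H$ supports at least $|H|$ vectors.} We use induction on $k$, in the
style of the proof of Sauer's lemma by \citet{Pajor85}. The case $k=0$ is clear.
For a vector $b'$ of length $k-1$, let $\mu(b')$ be the number of $x$ for which
$H_x$ supports $b'$. Then $H$ supports $(b_1,b')$ for $b_1=1,\dots,\mu(b')$. So it
supports $\sum_{b'}\mu(b')\ge\sum_x|H_x|=|H|$ vectors.

\emph{Step 2: if $G$ supports $b$, then $n(b):=\sum_i\lfloor\log b_i\rfloor\le8v$.}
Put $n_i=\lfloor\log b_i\rfloor$ and $n=n(b)$. Give each element of $X_i$ an
independent uniform label in $\{0,1\}^{n_i}$. For each $i$ and each $j\le n_i$,
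form the test consisting of the elements of $X_i$ whose label has $j$th bit $1$. If
the trace of an action is in $G$, its pattern on these $n$ tests is the
concatenation of the labels of the trace.

Fix a target pattern $(\sigma_1,\dots,\sigma_k)$, and try to build a tuple of $G$
with these labels from left to right. We maintain that, before step $i$, the
continuations of the current prefix support $(b_i,\dots,b_k)$. At least $2^{n_i}$
elements of $X_i$ preserve this invariant, and their labels are independent of the
earlier steps. One of them has label $\sigma_i$ with probability at least
\[
1-(1-2^{-n_i})^{2^{n_i}}\ge(3/4)^{n_i}.
\]
Equality holds for $n_i\le1$, and for $n_i\ge2$ the left side exceeds
$1-1/e>9/16$. So each target occurs with probability at least $(3/4)^n$, and some
labeling yields at least $(3/2)^n$ patterns. These patterns shatter no $v+1$
coordinates, so Sauer's lemma gives
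\[
(3/2)^n\le\sum_{i\le v}\binom ni\le4^v\sum_{i}\binom ni4^{-i}=4^v(5/4)^n.
\]
As $(6/5)^8>4$, we get $n\le8v$.

Together the two steps give
\[
|G|\le\sum_{b_1,\dots,b_k\ge1}4^{8v-n(b)}
=4^{8v}\Bigl(\sum_{j\ge0}2^j4^{-j}\Bigr)^k=4^{8v}2^k.\qedhere
\]
\end{proof}

To bound $Z$ from below we use the inequality
\begin{equation}\label{eq:concave}
x^{1/8}+\tfrac1{11}\,y^{1/8}\ge(x+y)^{1/8}\qquad(x\ge y\ge0).
\end{equation}
It holds because $(x+y)^{1/8}-x^{1/8}$ is nonincreasing in $x$ and
$2^{1/8}<12/11$.

\begin{corollary}\label{cor:down}
If the traces on some set $X$ form a downward closed family $\mathcal W$, then
$\log|\mathcal W|\le128v+8$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:traces} it suffices to show that
$Z(\mathcal W)\ge|\mathcal W|^{1/8}$ for every downward closed
$\mathcal W\subseteq2^X$. This is clear if $X=\emptyset$. Otherwise pick $e\in X$,
and let $\mathcal W_0=\{W\in\mathcal W:e\notin W\}$ and
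$\mathcal W_1=\{W\setminus\{e\}:e\in W\in\mathcal W\}$. Both are downward closed,
$\mathcal W_1\subseteq\mathcal W_0$, and
$Z(\mathcal W)=Z(\mathcal W_0)+Z(\mathcal W_1)/11$. Induction and
\eqref{eq:concave} finish the proof.
\end{proof}

\subsection{A Converse Reduction}

We now show that a learner only needs to predict which actions are awake. An
\emph{oracle} for $\D$ takes $S$ and $z\in[-1,1]^U$, and returns an action that
minimizes $z(V)$ among those avoiding $S$. A \emph{forecaster} sees $S_t$, outputs
$p_t\in[0,1]$, and receives $r_t\in[-1,1]$, which may depend on $p_1,\dots,p_t$. It
has regret $R$ if
\[
\E\sum_{t=1}^Tr_t\bigl(c(S_t)-p_t\bigr)\le R
\qquad\text{for $c=0$ and for every $c=c_V$ with $V\in\D$.}
\]
We may assume that every round has an awake action, by replacing skipped rounds
with rounds of zero loss at the end.

\begin{algorithm}[ht]
\caption{\textsc{A sleeping learner built from forecasters}\label{alg:conv}}
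\begin{algorithmic}[1]
\REQUIRE An oracle, and two copies $(e,+)$ and $(e,-)$ of a forecaster for each
$e\in U$.
\FOR{$t=1,\dots,T$}
\STATE Pass $S_t$ to all copies, and obtain forecasts $p_t^\pm(e)$. Set $z^1=0$.
\FOR{$j=1,\dots,T$}
\STATE Let $V^j\in\A_t$ minimize $z^j(V)$.
\STATE Let $h^j(e)=p_t^+(e)$ if $e\in V^j$, and $h^j(e)=-p_t^-(e)$ otherwise.
\STATE Let $z^{j+1}$ be the projection of $z^j+h^j/\sqrt T$ onto $[-1,1]^U$.
\ENDFOR
\STATE Play $V^j$ for a uniformly random $j$, and observe $\ell_t$.
\STATE Return $r_t^+(e)=\frac1{2T}\sum_{j:\,e\in V^j}(\ell_t(e)-z^j(e))$ and
$r_t^-(e)=\frac1{2T}\sum_{j:\,e\notin V^j}(z^j(e)-\ell_t(e))$ to the copies.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:forecast}
If the forecaster has regret $R$, then Algorithm~\ref{alg:conv} has expected regret
at most $4dR+d\sqrt T$.
\end{lemma}

\begin{proof}
All $r_t^\pm(e)$ lie in $[-1,1]$. Fix a round $t$. By \eqref{eq:ogd} with
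$L=\sqrt d$,
\begin{equation}\label{eq:inner}
2\sum_e\bigl(p_t^+(e)r_t^+(e)+p_t^-(e)r_t^-(e)\bigr)
=\frac1T\sum_j\langle\ell_t-z^j,h^j\rangle\le\frac d{\sqrt T}.
\end{equation}
If $V$ is awake, then $z^j(V^j)\le z^j(V)$ for all $j$, and so
\[
\frac1T\sum_j\bigl(\ell_t(V^j)-\ell_t(V)\bigr)
\le\frac1T\sum_j\bigl((\ell_t-z^j)(V^j)-(\ell_t-z^j)(V)\bigr)
=2\sum_{e\notin V}r_t^+(e)+2\sum_{e\in V}r_t^-(e).
\]
Multiply by $c_V(S_t)$, sum over $t$, and take expectations. Apply the forecaster's
guarantee with $c=c_V$ to the $d$ copies on the right, and with $c=0$ to the other
$d$ copies. This bounds $\E\,\Regret_T(V)$ by $4dR$ plus the expected sum over $t$
of the left side of \eqref{eq:inner}, which is at most $d\sqrt T$.
\end{proof}

\begin{theorem}\label{thm:converse}
If a problem has a polynomial-time oracle, then its instances satisfy
$\kappa_{a+3}(\D)\le\poly(d)\,\kd_a(d+1)$. If it also satisfies the hypothesis of
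Corollary~\ref{cor:conj}, then it is tractable if and only if
$\kd_a(n)\le\poly(n)$ for some $a$.
\end{theorem}

\begin{proof}
We build a forecaster from a disjunction learner of cost $K$. Let $\x_t$ be the
indicator vector of $S_t$, followed by a constant $1$. Each comparator $c$,
including $c=0$, has the form $c(S_t)=\ind[\phi(\x_t)=0]$ for a disjunction $\phi$.

Consider a fresh run of the learner on $\x_1,\x_2,\dots$ with independent labels
satisfying $\Pr[y_\tau=0]=(1+r_\tau)/2$. Let $\bar p_t$ be the probability that it
predicts $0$ in round $t$. This is a deterministic function of $S_1,\dots,S_t$ and
$r_1,\dots,r_{t-1}$. The expected regret of the run against $\phi$ is exactly
$\sum_tr_t(c(S_t)-\bar p_t)$. So this sum is at most $KT^{1-1/a}$ for every
sequence, including one that is generated adaptively.

The forecaster outputs the frequency $p_t$ of the prediction $0$ in round $t$ over
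$T$ fresh runs. Then $\E|p_t-\bar p_t|\le1/\sqrt T$, so its regret is at most
$KT^{1-1/a}+\sqrt T$. It makes $T^2$ runs in total. Lemma~\ref{lem:forecast} now
gives the first claim, and Corollary~\ref{cor:conj} gives the other direction of
the second.
\end{proof}

For some instances we can supply the forecaster directly.

\begin{lemma}\label{lem:kernel}
Suppose $c_V(S)=\langle w_V,\Phi(S)\rangle$, with $\|w_V\|_2\le L$ and
$\|\Phi(S)\|_2\le L$, for all $V\in\D$ and all $S$ that leave an action awake.
Suppose the nonzero entries of $\Phi(S)$ can be listed in time $\poly(d,L)$. Then
some forecaster has regret $L^2\sqrt T$ and running time $\poly(d,L,T)$.
\end{lemma}

\begin{proof}
We use gradient ascent with a standard clipping rule \citep[cf.][]{CO18}. Start
with $z^1=0$. Let $u_t=\langle z^t,\Phi(S_t)\rangle$, and let $p_t$ be the point of
$[0,1]$ nearest to $u_t$. Put $\tilde r_t=0$ if $r_t(u_t-p_t)>0$, and
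$\tilde r_t=r_t$ otherwise. Update $z^{t+1}=z^t+\tilde r_t\Phi(S_t)/\sqrt T$,
storing only nonzero entries. In both cases
$r_t(c-p_t)\le\tilde r_t(c-u_t)$ for all $c\in[0,1]$. Sum over $t$ and apply
\eqref{eq:ogd} with $z=w_V$ or $z=0$.
\end{proof}

\subsection{Ranking Regret and Policy Regret}

An observation of \citet[Section~4.1]{KLP16} carries over. In the proof of
Theorem~\ref{thm:main}, a ranking that begins with $V^1,\dots,V^{h+1}$ always plays
the one of them that is awake. The regret against $\phi$ equals the regret against
this ranking. So our lower bounds also hold for regret against the best ranking,
and hence against the best policy.

\section{Bounds for Specific Problems}
\label{sec:specific}

We now prove the bounds in Figure~\ref{fig:summary}. The problems are defined as in
\citet{KLP16}, except that for shortest paths we take the graph to be acyclic.

\begin{theorem}\label{thm:specific}
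Every instance of a problem in Figure~\ref{fig:summary} satisfies
$\log N\le128v+8$. Each of these problems has a learner with expected regret
$\poly(d,N)\sqrt T$ and running time $\poly(d,N,T)$. Consequently:
\begin{enumerate}
\item Under {\rm(A)}, {\rm(B)} or {\rm(C)}, for every $a$ there is $\gamma>0$ such
that every instance has $\kappa_a(\D)\ge2^{\gamma f(\log N)}/\poly(d)$.
\item Under {\rm(B)}, a family of instances with unbounded $d$ and
$N\ge2^{(\log d)^{1+\epsilon}}$ is intractable, for any fixed $\epsilon>0$.
\item Under {\rm(C)}, a family of instances is tractable if and only if
$N\le\poly(d)$.
\end{enumerate}
\end{theorem}

The three consequences follow from the first two assertions and
Corollary~\ref{cor:lower}. We prove those assertions problem by problem.

\subsection{Online Shortest Path Problem}

Here $U$ is the edge set of a directed acyclic multigraph, and $\D$ consists of its
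$N$ source--sink paths. Listing the paths and running the specialists algorithm
gives the upper bound.

For the lower bound, consider only vertices that lie on such a path. Let $N_u$ be
the number of paths from $u$ to the sink. At each vertex other than the sink, mark
one outgoing edge whose head $u'$ has the largest $N_{u'}$. Let $X$ be the set of
unmarked edges. This is the heavy-edge rule of \citet{ST83}, and $X$ plays the role
of the sidetracks of \citet{Epp98}. A path from $u$ to the sink is determined by
its trace on $X$, since it takes the marked edge at any vertex where the trace has
no outgoing edge.

Let $Z_u$ be the value of $Z$ on the traces of the paths from $u$. We claim that
$Z_u\ge N_u^{1/8}$. At the sink both sides are $1$. Otherwise let $u_1,\dots,u_r$
be the heads of the edges leaving $u$, with the marked edge first. Induction and
repeated use of \eqref{eq:concave} give
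\[
Z_u=Z_{u_1}+\frac1{11}\sum_{i\ge2}Z_{u_i}
\ge N_{u_1}^{1/8}+\frac1{11}\sum_{i\ge2}N_{u_i}^{1/8}\ge N_u^{1/8}.
\]
At the source, Lemma~\ref{lem:traces} gives $N^{1/8}\le2^{16v+1}$, as required.

An exponential assumption cannot be avoided in the last item of
Theorem~\ref{thm:specific}. For graph classes with a natural closure property,
however, hardness of learning DNF expressions is enough.

\begin{corollary}
Consider the statement that a class of acyclic graphs is tractable if and only if
$N\le\poly(d)$.
\begin{enumerate}
\item It holds for all classes if and only if $\log\kd_a(n)=\Omega(n)$ for every
$a$.
\item It holds for all classes closed under deleting edges and suppressing vertices
of in- and out-degree one, unless polynomial-size circuits PAC learn DNF
expressions.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Theorem~\ref{thm:specific} uses (C) only through the bound
$\log\kd_a(n)=\Omega(n)$. Conversely, suppose $\kd_a(n)=2^{o(n)}$ along an infinite
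sequence of $n$. Join $k=\lfloor(n-1)/2\rfloor$ pairs of parallel edges in series,
and append a path of $\lceil\kd_a(n)\rceil$ edges. Then $N=2^k$ and $d=2^{o(k)}$.
The appended edges belong to every action and can be ignored. By
Theorem~\ref{thm:converse}, applied to the $2k$ other edges, this class is
tractable.

(2) A \emph{diamond} is a pair of distinct, internally disjoint paths with the same
ends. Let $h(u)$ be the largest number of diamonds in a series composition of paths
and diamonds leading from $u$ to the sink. Then $h$ does not increase along edges.
Two distinct paths from $u$ to $u'$ contain a diamond, so they force $h(u)>h(u')$.
Hence a source--sink path is determined by its edges along which $h$ drops, and
$N\le(d+1)^{h(\mathrm{source})}$. If $N$ is not polynomially bounded, then $h$ is
unbounded. By closure, the class then contains, for each $k$, a graph with at most
$3k+1$ edges and $2^k$ paths. Apply Corollary~\ref{cor:conj}.
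\end{proof}

\subsection{Online Minimum Spanning Tree and \texorpdfstring{$k$}{k}-Subsets Problems}

Both are special cases of the problem in which $\D$ is the set of bases of a
matroid with an efficient independence test. Let $N$ be the maximum, over bases
$B$, of the number of independent sets disjoint from $B$.

Take a base $B$ attaining the maximum, and let $X=U\setminus B$. Any independent
subset of $X$ extends to a base using elements of $B$ alone. So the traces on $X$
are exactly the $N$ independent subsets of $X$, and Corollary~\ref{cor:down} gives
$\log N\le128v+8$.

Listing $\D$ does not give the upper bound. For instance, $k$-subsets with
$k=d-\log d$ have $N\le d$ but $|\D|=d^{\Theta(\log d)}$. We use
Lemmas~\ref{lem:forecast} and~\ref{lem:kernel} instead, with the greedy algorithm
as the oracle. Let $I(S)$ be the maximal independent subset of $S$ found greedily
in a fixed order, and let $\cl$ denote matroid closure. Index coordinates by pairs
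$(I,J)$ of independent sets, and put
\[
\Phi(S)_{I,J}=\ind[I=I(S),\ J\subseteq S],\qquad
(w_B)_{I,J}=(-1)^{|J|}\,\ind[I\cap B=\emptyset,\ J\subseteq B\cap\cl(I)].
\]
Since $S\subseteq\cl(I(S))$, and all subsets of $B$ are independent,
\[
\langle w_B,\Phi(S)\rangle
=\ind[I(S)\cap B=\emptyset]\sum_{J\subseteq S\cap B}(-1)^{|J|}
=\ind[S\cap B=\emptyset].
\]
If $S$ leaves a base awake, it has at most $N$ independent subsets. So
$\|\Phi(S)\|_2^2\le N$, and the nonzero entries can be listed in time $\poly(d,N)$.
In $w_B$ at most $N$ sets $I$ occur. For each of them $|B\cap\cl(I)|\le|I|$, so
there are at most $2^{|I|}\le N$ choices of $J$. Thus $\|w_B\|_2\le N$, and
Lemma~\ref{lem:kernel} applies with $L=N$.

\subsection{Online Bipartite Matching and \texorpdfstring{$k$}{k}-Truncated Permutations Problems}

Here $\D$ consists of the $N$ inclusion-maximal matchings of a graph. Truncated
permutations are the case of a complete bipartite graph. Our argument works for any
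graph. Maximal independent sets can be listed in polynomial time per set
\citep{TIAS77}. Applying this to the line graph and running the specialists
algorithm gives the upper bound.

Fix a maximal matching $M$, and let $X=U\setminus M$. An edge of $M$ belongs to a
maximal matching $V$ exactly when it touches no edge of $V\cap X$. So there are $N$
distinct traces on $X$.

We claim that each trace $Y$ has at most $3v$ edges. For $y\in Y$, choose an edge
$m(y)\in M$ that touches $y$. At most one other edge $y'$ of $Y$ touches $m(y)$; if
there is one, join $y$ to $y'$. Every subgraph of the resulting graph on $Y$ has no
more edges than vertices. So this graph is $3$-colorable and has an independent set
$Y_0$ with $|Y_0|\ge|Y|/3$. For every $Y'\subseteq Y_0$, the set
$Y'\cup\{m(y):y\in Y_0\setminus Y'\}$ is a matching, and any maximal matching
containing it meets $Y_0$ in exactly $Y'$. Singleton tests now give $|Y_0|\le v$,
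which proves the claim.

Lemma~\ref{lem:traces} gives $N\cdot11^{-3v}\le2^{16v+1}$, so $\log N\le27v+1$.

\subsection{Online Minimum Cut Problem}

Here $\D$ consists of all edge sets whose removal separates two given vertices, and
$N=2^{d-\lambda}$. Every superset of a smallest cut is a cut. Singleton tests on
the $d-\lambda$ remaining edges therefore give $v\ge\log N$.

For the upper bound, index coordinates by subsets of $U$. Let $\Phi(S)$ be the unit
vector at $S$, and let $w_V$ be the indicator vector of the subsets of
$U\setminus V$. Then $\langle w_V,\Phi(S)\rangle=c_V(S)$ and $\|w_V\|_2^2\le N$.
The oracle takes all awake edges of negative weight and adds a minimum cut of the
remaining graph, in which sleeping edges have infinite capacity.
Lemmas~\ref{lem:forecast} and~\ref{lem:kernel} complete the proof of
Theorem~\ref{thm:specific}.

\section{Conclusion}

Hardness in the sleeping setting needs no specially built instance. Exponentially
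many actions are always enough, and when the offline problem is easy, the
difficulty is exactly that of online agnostic learning of disjunctions. For paths
in acyclic graphs, matroid bases, maximal matchings and cuts, one explicit count
bounds the complexity of each instance from both sides. The bounds match up to a
polynomial under (C), and nearly match in the exponent under (B).

Two questions remain open. We have no matching upper bound for arbitrary decision
sets, and we have not classified paths in graphs with cycles. It is also unknown
whether $\kd_a(n)$ is truly exponential. By Theorem~\ref{thm:converse}, a
disjunction learner of cost $2^{o(n)}$ would give cost $2^{o(d)}$ for every
sleeping problem with an efficient oracle.

\end{document}
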